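\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}
\title{Average Delay under Probabilistic Cognitive Relaying: A First-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ashour, El-Sherif, ElBatt and Mohamed used bivariate generating functions to find the steady-state average delays in a slotted network with Bernoulli arrivals, in which a secondary user relays packets for a primary user under randomized admission and service. We give a short proof of their formulas on the whole stable throughput region. The queue lengths do not change if each queue sends its newest packet first. While a packet waits under this order, a linear function of the queue lengths falls at a constant mean rate, and its total fall can be read off from the slots in which the packet arrives and leaves. The mean sojourn time is the ratio of the mean fall to the rate. This one calculation covers all three queues. It also proves that the means are finite and that the stability conditions are sufficient. It needs no transforms, second moments or simultaneous equations.
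\end{abstract}

\section{Introduction}
In a cooperative cognitive radio network, a secondary user (SU) transmits only while the primary user (PU) is silent, and it spends some of these slots forwarding packets that the PU failed to deliver. Service at the SU therefore depends on the PU's backlog, and this dependence is the obstacle to computing delays. Rong and Ephremides \cite{Rong} analyzed the case in which relayed packets have priority over the SU's own. Ashour \emph{et al.} replaced that priority by a random choice in \cite{Ashour13}, and added random admission to the relay queue in \cite{Ashour}. The main theorem of the latter paper \cite[Theorem~5]{Ashour} gives the average delay of both users in closed form.

The proof in \cite{Ashour13,Ashour} follows Sidi and Segall \cite{Sidi}. It sets up a functional equation for the joint generating function of two queues, differentiates it in two directions using L'H\^opital's rule, and eliminates an unknown boundary term. The relay queue needs a second functional equation, and the primary queue needs the Pollaczek--Khinchine formula. Elmahdy \emph{et al.} \cite{Elmahdy} refer to the same derivation when they use the formulas for optimization.

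General queueing methods offer other routes. The SU's own packets form the lower class of a preemptive priority queue, whose mean delay follows from the mean unfinished work; see Takine \cite{Takine} for a recent discrete-time treatment. That work assumes independent arrival streams, whereas our relay queue is fed by the PU's departures. Quadratic potential functions \cite{BPT,Kumar} allow such routing, but work with the second moments of the increments. Mean value analysis in the style of Cobham \cite{Cobham} produces equations with the unknown mean on both sides, so that its finiteness needs a separate argument.

We avoid these steps by changing the order of service, so that a packet's sojourn time no longer depends on the packets that it finds in its own queue. The ingredients are classical. Mean delay is insensitive to the order of service \cite{Kingman}. Under preemptive last-in first-out (LIFO) service a sojourn time is a busy period, and LIFO order is an established device for analyzing queues \cite{FC,Nunez}. Mean busy periods are computed by Wald's identity \cite{Wald}, and Little's law \cite{Little} converts them to queue lengths. The formulas themselves are due to \cite{Ashour}. Our contribution is the proof, which consists of the following.
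\begin{enumerate}
\item One identity (Lemma~\ref{lem}) gives the mean LIFO sojourn time in each of the three queues.
\item The delay theorem follows by averaging this identity (Theorem~\ref{thm:delay}). The three mean queue lengths are instances of a single formula.
\item The same identity, together with flow balance, yields the stable throughput region (Theorem~\ref{thm:stab}). Thus neither a steady state nor finite means have to be assumed inside that region.
\end{enumerate}
From the literature we use only elementary facts about countable Markov chains.

Section~\ref{sec:model} describes the model. Section~\ref{sec:stab} proves the identity and the stability conditions, and Section~\ref{sec:delay} proves the delay theorem. Section~\ref{sec:num} gives a numerical check, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
The model is that of \cite{Ashour}. Time is slotted, and a transmission takes one slot. The links from PU to destination, from PU to SU, and from SU to destination succeed with probabilities $f_{pd}$, $f_{ps}$ and $f_{sd}$. In each slot a new packet arrives at the PU with probability (w.p.) $\lambda_p$, and at the SU w.p.\ $\lambda_s$. These arrivals, the link outcomes and the random decisions described below are independent of each other and across slots.

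\subsection{Queueing Model}
The PU has a queue $Q_p$. The SU has a queue $Q_s$ for its own packets and a relay queue $Q_{sp}$. All buffers are infinite. For $k\in\{p,s,sp\}$, let $Q_k^t$ be the length of $Q_k$ at the start of slot $t$, and let $X_k^t,Y_k^t\in\{0,1\}$ count its arrivals and actual departures in that slot. Then
\begin{equation}
Q_k^{t+1}=Q_k^t-Y_k^t+X_k^t .
\end{equation}
A packet that joins a queue in slot $t$ can be sent from slot $t+1$ on. Its \emph{delay} is the number of slots at whose start it is in the system. We write $\E_t$ for expectation given everything that happened before slot $t$.

\subsection{Cooperation Strategy}
The policy has an admission probability $p_a$ and a selection probability $p_q$. Put
\begin{align*}
a&=p_af_{ps}(1-f_{pd}), & \mu_p&=f_{pd}+a,\\
\sigma_s&=p_qf_{sd}, & \sigma_{sp}&=(1-p_q)f_{sd}.
\end{align*}
\begin{enumerate}
\item If $Q_p^t>0$, only the PU transmits. Its packet is delivered w.p.\ $f_{pd}$. If it is not delivered but the SU decodes it, the SU admits it to $Q_{sp}$ w.p.\ $p_a$. So the packet moves to $Q_{sp}$ w.p.\ $a$, and it leaves $Q_p$ w.p.\ $\mu_p$.
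\item If $Q_p^t=0$, the SU selects $Q_s$ w.p.\ $p_q$ and $Q_{sp}$ otherwise, and transmits if the selected queue is nonempty. So a nonempty $Q_k$, $k\in\{s,sp\}$, loses a packet w.p.\ $\sigma_k$.
\end{enumerate}
We assume $\mu_p>0$, $f_{sd}>0$ and $0<p_q<1$, as is needed for every queue to receive service, and we put $\rho=\lambda_p/\mu_p$. The endpoints $p_q\in\{0,1\}$ are discussed after Theorem~\ref{thm:delay}.

The three queue lengths form a Markov chain. The system is \emph{stable} if the empty state is positive recurrent. In that case the states reachable from it carry a unique stationary distribution, which gives the empty state a probability $\pi_0>0$. The \emph{steady state} is the corresponding stationary process, with $t\in\mathbb{Z}$.

\section{Stable Throughput Region}\label{sec:stab}
The rules above do not depend on which packet a queue transmits. Hence the queue-length process is the same under first-in first-out (FIFO) and LIFO order, and we may analyze the latter. From now on each queue is a stack: in every slot in which it transmits, it sends its newest packet, even if an older one is awaiting retransmission.

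If a packet joins $Q_k$ in slot $t-1$, let $T_k^t$ be its sojourn time there, so that it is in $Q_k$ at the start of slots $t,\dots,t+T_k^t-1$. If no packet joins, let $T_k^t=0$. We use the following constants, of which $e_k$ is the exogenous arrival rate:
\[
\begin{array}{c|ccc}
k & e_k & c_k & d_k\\ \hline
p & \lambda_p & 0 & \mu_p-\lambda_p\\
s & \lambda_s & \sigma_s/\mu_p & \sigma_s(1-\rho)-\lambda_s\\
sp & 0 & (\sigma_{sp}+a)/\mu_p & \sigma_{sp}(1-\rho)-a\rho
\end{array}
\]

\begin{lemma}\label{lem}
If $d_k>0$, then under LIFO order
\begin{equation}\label{eq:key}
d_k\,\E_t[T_k^t]=X_k^{t-1}\bigl[1-e_k+c_k(Q_p^t-\lambda_p)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $X_k^{t-1}=1$, since otherwise both sides vanish. Write $T=T_k^t$ and
\[
U^u=Q_k^u+c_kQ_p^u .
\]

\emph{Rate of fall.} Whenever $Q_k^u>0$, we have $\E_u[U^{u+1}-U^u]=-d_k$. This is clear for $k=p$. For the other two queues the mean increment is
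\[
\begin{array}{c|cc}
 & Q_p^u>0 & Q_p^u=0\\ \hline
s & \lambda_s+c_s(\lambda_p-\mu_p) & \lambda_s-\sigma_s+c_s\lambda_p\\
sp & a+c_{sp}(\lambda_p-\mu_p) & -\sigma_{sp}+c_{sp}\lambda_p
\end{array}
\]
and $c_k$ was chosen to make the two entries of each row equal. Their common value is $-d_k$. The queue is nonempty while our packet is in it, so summing over the first $\min(T,\ell)$ slots gives
\[
d_k\,\E_t[\min(T,\ell)]=\E_t\bigl[U^t-U^{t+\min(T,\ell)}\bigr]\le U^t .
\]
Hence $\E_t[T]<\infty$. The increments of $U$ are bounded, so dominated convergence gives
\begin{equation}\label{eq:wald}
d_k\,\E_t[T]=\E_t[U^t-U^{t+T}].
\end{equation}

\emph{Total fall.} The packet leaves in slot $v=t+T-1$. It is on top of the stack at the start of both slot $t$ and slot $v$, with the same packets beneath it. So $Q_k^v=Q_k^t$. If $k\ne p$, the PU is idle in slot $v$, so that $Q_p^{v+1}=X_p^v$ and $X_{sp}^v=0$. Since $c_p=0$, in all three cases
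\begin{equation}\label{eq:fall}
U^t-U^{t+T}=1-X_k^v+c_k(Q_p^t-X_p^v).
\end{equation}
For each fixed $u\ge t$, the event $\{v=u\}$ is determined by the past and by the decisions and link outcomes of slot $u$. It is therefore independent of $X_p^u$ and $X_s^u$. Summing over $u$ gives $\E_t[X_p^v]=\lambda_p$ and $\E_t[X_k^v]=e_k$. Now substitute \eqref{eq:fall} in \eqref{eq:wald}.
\end{proof}

The lemma does not assume stability, so we can use it to prove stability.

\begin{theorem}[{\cite[Theorem~1]{Ashour}}]\label{thm:stab}
The system is stable if and only if $d_p,d_s,d_{sp}>0$, or equivalently
\begin{equation}\label{eq:region}
\lambda_p<\frac{\sigma_{sp}\,\mu_p}{\sigma_{sp}+a},\qquad
\lambda_s<\sigma_s\Bigl(1-\frac{\lambda_p}{\mu_p}\Bigr).
\end{equation}
In steady state, $\PP[Q_p^t>0]=\rho$.
\end{theorem}

\begin{proof}
The two inequalities in \eqref{eq:region} say that $d_{sp}>0$ and $d_s>0$, and the first implies $d_p>0$.

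Suppose that they hold, and start the system empty at time $0$. Counting packet by packet, $\sum_{t=1}^{\ell}Q_k^t\le\sum_{t=1}^{\ell}T_k^t$. So Lemma~\ref{lem} gives
\[
\frac{d_k}{\ell}\sum_{t=1}^{\ell}\E[Q_k^t]\le 1+\frac{c_k}{\ell}\sum_{t=1}^{\ell}\E[Q_p^t].
\]
The left side is bounded in $\ell$ for $k=p$, because $c_p=0$, and hence also for $k=s$ and $k=sp$. Since $\lambda_p,\lambda_s<1$, every state leads to the empty state, so the chain is irreducible on the states that it can reach. If it were not positive recurrent, the probability of each state would tend to zero \cite[Ch.~XV]{Feller}. The mean total backlog would then tend to infinity, contradicting the bound.

Conversely, consider a stable system in steady state. The variable $(Q_k^\ell-Q_k^0)/\ell$ lies in $[-1,1]$, tends to zero in probability, and has mean $\E[X_k^0]-\E[Y_k^0]$. Thus arrival and departure rates are equal. For $k=p$ this gives $\PP[Q_p^0>0]=\rho$, and so $1-\rho\ge\pi_0>0$. The arrival rates at $Q_s$ and $Q_{sp}$ are then $\lambda_s$ and $a\rho$. Their departure rates are
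\[
\sigma_k\PP[Q_p^0=0,\,Q_k^0>0]\le\sigma_k(1-\rho-\pi_0)<\sigma_k(1-\rho).
\]
Hence $d_p,d_s,d_{sp}>0$.
\end{proof}

\begin{corollary}[{\cite[Theorem~4]{Ashour}}]
If $f_{pd}<f_{sd}$, the union of the regions \eqref{eq:region} over $(p_q,p_a)$ is given by
\[
\lambda_s<f_{sd}-\frac{f_{sd}+f_{ps}(1-f_{pd})}{f_{pd}+f_{ps}(1-f_{pd})}\,\lambda_p .
\]
\end{corollary}

\begin{proof}
Since $\sigma_s+\sigma_{sp}=f_{sd}$, some $p_q\in(0,1)$ makes both $d_s$ and $d_{sp}$ positive exactly when $\lambda_s+a\rho<f_{sd}(1-\rho)$. This reads $\lambda_s<f_{sd}-\lambda_p(f_{sd}+a)/(f_{pd}+a)$. The ratio decreases in $a$, so the region is largest at $p_a=1$.
\end{proof}

\section{Average Delay Characterization}\label{sec:delay}
Let $N_k$ be the steady-state mean length of $Q_k$. Let $D_p$ and $D_s$ be the steady-state mean delays of the PU's and the SU's packets, each defined when the corresponding arrival rate is positive. The arrival rates at the three queues are
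\[
\nu_p=\lambda_p,\qquad \nu_s=\lambda_s,\qquad \nu_{sp}=a\rho .
\]

\begin{theorem}[{\cite[Theorem~5]{Ashour}}]\label{thm:delay}
Suppose that the system is stable, that is, \eqref{eq:region} holds. Under either FIFO or LIFO order,
\begin{equation}\label{eq:D}
D_p=\frac{N_p+N_{sp}}{\lambda_p},\qquad D_s=\frac{N_s}{\lambda_s},
\end{equation}
where the mean queue lengths are finite and satisfy
\begin{equation}\label{eq:N}
N_k=\frac{\nu_k}{d_k}\bigl[1-e_k+c_k(N_p-\lambda_p)\bigr].
\end{equation}
Written out in the form of \cite{Ashour}, they are
\begin{align}
N_p&=\frac{\lambda_p(1-\lambda_p)}{\mu_p-\lambda_p},\label{eq:Np}\\
N_{sp}&=\frac{m\lambda_p^2+n\lambda_p}{\alpha\lambda_p^2+\beta\lambda_p+\gamma},\label{eq:Nsp}\\
N_s&=\frac{\lambda_p\lambda_sA+(\lambda_s^2-\lambda_s)B(B+\lambda_p)}{BC},\label{eq:Ns}
\end{align}
with
\begin{gather*}
m=a\Bigl[\frac{\sigma_{sp}-f_{pd}}{\mu_p}-\sigma_{sp}-a\Bigr],\qquad n=a\mu_p,\\
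\alpha=\sigma_{sp}+a,\quad \beta=-\mu_p(2\sigma_{sp}+a),\quad \gamma=\sigma_{sp}\mu_p^2,\\
A=\sigma_s(\mu_p-1),\qquad B=\mu_p-\lambda_p,\\
C=(\lambda_s-\sigma_s)\mu_p+\sigma_s\lambda_p .
\end{gather*}
\end{theorem}

\begin{proof}
In steady state the system has almost surely been empty before time $0$. Sorting the packets of $Q_k$ by their arrival slots gives $Q_k^0=\sum_{j\ge0}\mathbf{1}[T_k^{-j}>j]$, so by stationarity
\[
N_k=\sum_{j\ge0}\PP[T_k^0>j]=\E[T_k^0].
\]
This is Little's law, and it holds whether or not the two sides are finite. The same count applies under either order to all of the PU's packets, in $Q_p$ and $Q_{sp}$ together, and to the SU's packets. This gives \eqref{eq:D}.

Taking expectations in Lemma~\ref{lem}, we obtain
\begin{equation}\label{eq:avg}
d_kN_k=\nu_k(1-e_k-c_k\lambda_p)+c_k\E[X_k^{-1}Q_p^0].
\end{equation}
For $k=p$ we have $c_p=0$, so this is \eqref{eq:Np}. For the other two queues it remains to check that $\E[X_k^{-1}Q_p^0]=\nu_kN_p$.
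\begin{itemize}
\item For $k=s$ this holds because $X_s^{-1}$ and $Q_p^0$ are independent.
\item A packet joins $Q_{sp}$ in slot $-1$ w.p.\ $a$ if $Q_p^{-1}>0$, and then $Q_p^0=Q_p^{-1}-1+X_p^{-1}$. Hence
\[
\E[X_{sp}^{-1}Q_p^0]=a\bigl[N_p-\rho(1-\lambda_p)\bigr]=a\rho N_p,
\]
because \eqref{eq:Np} says that $\rho(1-\lambda_p)=(1-\rho)N_p$.
\end{itemize}
This proves \eqref{eq:N}.

To recover the expanded forms, insert $N_p-\lambda_p=\lambda_p(1-\mu_p)/B$ in \eqref{eq:N} and multiply numerator and denominator by $\mu_pB$:
\begin{align*}
N_s&=\frac{\lambda_s(1-\lambda_s)\mu_pB+\lambda_p\lambda_s\sigma_s(1-\mu_p)}{B\,\mu_pd_s},\\
N_{sp}&=\frac{a\mu_p\lambda_p+a(\alpha/\mu_p-1-\alpha)\lambda_p^2}{(\mu_p-\lambda_p)(\sigma_{sp}\mu_p-\alpha\lambda_p)} .
\end{align*}
The first is \eqref{eq:Ns}, since $\mu_pd_s=-C$ and $\mu_p=B+\lambda_p$. The second is \eqref{eq:Nsp}, since $\alpha-\mu_p=\sigma_{sp}-f_{pd}$.
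\end{proof}

If $p_q=0$ or $p_q=1$, one of the SU's queues is never served. The system can then be stable only if that queue receives no packets. In that case its mean length is zero, and the proofs above apply to the other two queues once it is deleted.

\section{Numerical Results}\label{sec:num}
As a check on the algebra, take the link parameters $f_{pd}=0.3$, $f_{ps}=0.4$ and $f_{sd}=0.8$ used in \cite{Ashour}, with $p_a=1$, $p_q=0.5$ and $\lambda_p=\lambda_s=0.1$. Then $a=0.28$, $\mu_p=0.58$ and $N_p=0.1875$. Formula \eqref{eq:N} gives
\begin{align*}
N_s&=0.1\cdot\frac{0.557}{0.134}\approx0.4157,\\
N_{sp}&=\frac{0.028}{0.58}\cdot\frac{0.6395}{0.164}\approx0.1882 .
\end{align*}
The expressions \eqref{eq:Ns} and \eqref{eq:Nsp} give the same values. The delays are $D_p\approx3.76$ and $D_s\approx4.16$ slots. Comparisons with simulation can be found in \cite{Ashour}.

\section{Conclusion}\label{sec:concl}
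The delay formulas of \cite{Ashour} follow from tracking the linear quantity $Q_k+c_kQ_p$ during the stay of one packet in a stack. The argument also explains their shape. In \eqref{eq:N}, the denominator $d_k$ is the margin by which $Q_k$ meets its stability condition. The bracket is the mean fall of $Q_k+c_kQ_p$ during the stay, which accounts for the packet itself and for the primary backlog that it meets on arrival.

\end{document}
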